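# Meta-Learning Mirror Descent with Two Running Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the main structural theorem of Khodak et al. (2023) on meta-learning adversarial bandit algorithms. It bounds the cost of tuning the initialization, step-size, and regularizer of online mirror descent across tasks. Its existing proof treats the initialization by a coupling argument and the step-size by the theory of exp-concave losses. We show that these are two instances of one problem: the squared step-size, like the initialization, can be learned as a running mean under a Bregman divergence. A single telescoping identity, used twice, then replaces both arguments. The resulting proof applies to the same meta-algorithm, imports only Hoeffding's lemma, and improves one term of the bound.

## 1 Introduction

In online meta-learning, a learner faces a sequence of tasks and uses the earlier ones to configure the algorithm that it runs on the later ones. When that algorithm is online mirror descent (OMD), its regret on a task has an upper bound that depends explicitly on the hyperparameters. These can therefore be set by online learning of the upper bounds [9].

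Khodak et al. [10] develop this approach for the regularizers used with bandit feedback. Their meta-algorithm picks the initialization by follow-the-leader (FTL), the step-size by exponentially weighted online optimization (EWOO), and a regularizer parameter by multiplicative weights (MW). Their main result [10, Thm. 2.1] shows that this combination competes with the best fixed configuration, and they derive their multi-armed and linear bandit guarantees from it.

Most of the work in that proof is imported. The initialization bound rests on a strongly convex coupling argument for non-convex divergences [9, Prop. B.1]. The step-size bound rests on an exp-concavity estimate and its consequences [9, Prop. C.1, Cor. C.2], which in turn use the regret theorem for EWOO [7]. We give a proof that needs none of these.

### 1.1 Main contributions

After rescaling, the loss of a step-size $v$ is $a/v+v$, where $a\in[\rho^2,1+\rho^2]$ is determined by the task and $\rho$ is a regularization parameter. Our starting point is that

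$$\frac av+v=2\sqrt a+B_\phi(a\|v^2)\qquad\text{for}\qquad\phi(a)=-2\sqrt a,\tag{1}$$

where $B_\phi$ is the Bregman divergence of $\phi$. Learning $v^2$ thus has the same form as learning the initialization. In both cases the regret of the running mean is given exactly by a telescoping sum (Lemma A.1).

For the initialization, Taylor's theorem bounds this sum. For the step-size, it is controlled by the total variation of $\log v_t^2$. This is a difference of two increasing sequences, so the regret is $\tilde{\mathcal O}(1/\rho)$ (Lemma A.2). The theorem leaves the parameter of EWOO free, and for large values EWOO stays close to this running-mean rule. Adding the usual MW calculation proves the theorem, with its term $M/(\rho^2T)$ improved to $M/(\rho T)$ (Theorem 2.1).

The complete proof is Appendix A. Appendix B is not needed for it: there we treat the particular parameter values listed in [10, Thm. A.1] and discuss the exact scope of that statement.

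### 1.2 Related work

The telescoping identity, and its combination with Taylor's theorem, are due to Azoury and Warmuth [1, Lem. 3.1, Sec. 3.4]. Equation (1) is an instance of Savage's representation of proper losses [12]. Fichtl et al. [6] use that representation to analyze running means in probability forecasting. Our treatment of MW is the textbook one [5, Thm. 2.2, Lem. 4.1]. We reprove what we use from these sources.

Both the $\rho$-regularization and the closed-form FTL step-size come from Khodak, Balcan, and Talwalkar [9]. Their analysis gives FTL a regret of $\tilde{\mathcal O}(1/\rho^3)$ on the regularized losses, against $\tilde{\mathcal O}(1/\rho^2)$ for EWOO; see also [3, Sec. 3.2]. That FTL bound is too weak for the theorem of [10]. The step that is new, to our knowledge, is the $\tilde{\mathcal O}(1/\rho)$ bound obtained from (1), which makes exp-concavity unnecessary.

Two earlier papers lead up to [10]. Osadchiy et al. [11] fix the regularizer and use the same EWOO bound. Balcan et al. [2] put the step-size on the MW grid, but their guarantee has an extra dependence on the range of the function $g$ below and lacks the $\rho^2D^2/\eta$ alternative in (3).

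## 2 Learning the regularizers with running means

There are $T$ tasks, each with $m$ rounds, over a compact convex set $\mathcal K\subset\mathbb R^d$ with $K=\max_{x\in\mathcal K}\|x\|_2$. Task $t$ yields an **estimated optimum** $\hat x_t\in\mathcal K$. The regularizer parameter $\theta$ lies in an interval $\Theta$ of radius $R_\Theta$. A grid $\Theta_k\subset\Theta$ of $k$ points comes within $R_\Theta/k$ of every point of $\Theta$.

### 2.1 Upper bounds on the regret of the base-learner

Fix a center $x_1$ in the relative interior of $\mathcal K$. Each $\theta$ specifies:

- an affine **projection** $c_\theta(x)=x_1+\frac{x-x_1}{1+\varepsilon_\theta}$, with $\varepsilon_\theta>0$ and image $\mathcal K_\theta=c_\theta(\mathcal K)\subset\mathcal K$;
- a strictly convex **regularizer** $\psi_\theta$ with $\|\nabla^2\psi_\theta\|_2\le S$ on $\mathcal K_\theta$;
- constants $g(\theta)\ge1$ and $f(\theta)\ge0$.

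Write $B_\phi(y\|z)=\phi(y)-\phi(z)-\langle\nabla\phi(z),y-z\rangle$ and $B_\theta=B_{\psi_\theta}$. Let $D_\theta^2=\max_{y,z\in\mathcal K_\theta}B_\theta(y\|z)$ and $M_\theta=D_\theta\sqrt{g(\theta)m}$. The maxima over $\theta$ of $D_\theta$, $M_\theta$, and $f(\theta)$ are denoted $D$, $M$, and $F$. The functions to be learned, and their regularized versions, are

$$U_t(x,\eta,\theta)=\frac{B_\theta(c_\theta(\hat x_t)\|x)}\eta+\eta g(\theta)m+f(\theta)m,\qquad U_t^{(\rho)}=U_t+\frac{\rho^2D_\theta^2}\eta.\tag{2}$$

With $\bar x=\frac1T\sum_t\hat x_t$, the **task-similarity** and the benchmark are

$$\hat V_\theta^2=\frac1T\sum_{t=1}^T\psi_\theta(c_\theta(\hat x_t))-\psi_\theta(c_\theta(\bar x)),\qquad\Phi(\theta,\eta)=\frac{\hat V_\theta^2}\eta+\eta g(\theta)m+f(\theta)m.$$

Finally, $L_\eta$ bounds the Lipschitz constant of $\Phi(\cdot,\eta)$ on $\Theta$.

### 2.2 The meta-algorithm and its guarantee

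We restate [10, Alg. 1] with all projections written out.

> **Algorithm 1.** The parameters are $\rho$, $\lambda$, and $\underline\eta(\theta),\overline\eta(\theta),\alpha(\theta)$ for $\theta\in\Theta_k$. For $t=1,\dots,T$:
>
> 1. For each $\theta\in\Theta_k$, let $\eta_t(\theta)$ be the mean of the density on $[\underline\eta(\theta),\overline\eta(\theta)]$ proportional to $\exp\big(-\alpha(\theta)\sum_{s<t}U_s^{(\rho)}(c_\theta(x_s),\cdot,\theta)\big)$.
> 2. Draw $\theta_t\in\Theta_k$ from $p_t(\theta)\propto\exp\big(-\lambda\sum_{s<t}\ell_s(\theta)\big)$.
> 3. Play $(c_{\theta_t}(x_t),\eta_t(\theta_t),\theta_t)$ and receive $\hat x_t$.
> 4. Set $\ell_t(\theta)=U_t(c_\theta(x_t),\eta_t(\theta),\theta)$ for each $\theta\in\Theta_k$, and set $x_{t+1}=\frac1t\sum_{s\le t}\hat x_s$.

The formal statement [10, Thm. A.1] takes $\hat x_1,\dots,\hat x_T$ as a given sequence. We allow any **non-anticipating** sequence, meaning that $\hat x_t$ and $\theta_t$ are independent given the first $t-1$ tasks. This includes fixed sequences and adaptive adversaries, and it is automatic when $k=1$. The MW step in [10] uses the same property, and the theorem is false without it (Section B.2).

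**Theorem 2.1** (cf. Thm. A.1). *For every $\rho\in(0,1)$ there is a choice of $\underline\eta,\overline\eta,\alpha,\lambda$ such that, on any non-anticipating sequence, the expected average loss $\mathbb E\frac1T\sum_t\ell_t(\theta_t)$ of Algorithm 1 is at most*

$$\inf_{\theta\in\Theta,\,\eta>0}\ \mathbb E\,\Phi(\theta,\eta)+\tilde{\mathcal O}\left(\frac{\frac M\rho+Fm}{\sqrt T}+\frac{L_\eta}k+\frac M{\rho T}+\min\left\{\frac{\rho^2D^2}\eta,\rho M\right\}+\frac S{\eta T}\right).\tag{3}$$

*With probability at least $1-\delta$, the bound holds without the expectations after adding $\mathcal O\Big((M/\rho+Fm)\sqrt{\frac1T\log\frac1\delta}\Big)$.*

Here $\tilde{\mathcal O}$ hides $K$, $R_\Theta$, and logarithmic factors. This is [10, Thm. 2.1] with a smaller third term.

The proof also shows that the integrals in step 1 can be avoided. The same bound holds if step 1 is replaced, after the first task, by

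$$\eta_{t+1}(\theta)^2=\frac{\rho^2D_\theta^2+\frac1t\sum_{s\le t}B_\theta(c_\theta(\hat x_s)\|c_\theta(x_s))}{g(\theta)m}.\tag{4}$$

## 3 Conclusion and limitations

The initialization and the squared step-size of OMD can both be learned by averaging, and one identity analyzes both. The MW term is unchanged, so we do not improve the overall rate in $T$ when $\theta$ is tuned.

We have not rederived the bandit corollaries of [10]. There $\hat x_t$ is computed by a base-learner that is run with $\theta_t$, so for $k>1$ non-anticipation is not automatic, whichever proof of the structural theorem is used. Without it, Theorem A.1 still bounds the $p_t$-averaged losses on every run. It would be useful to know for which base-learners these are close to the sampled losses.

## A Structural results

### A.1 An identity for running means

**Lemma A.1** (Azoury and Warmuth [1]). *Let $\phi$ be differentiable on a convex set containing $z_1,y_1,\dots,y_T$, and let $z_{t+1}=\frac1t\sum_{s\le t}y_s$. Then*

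$$\sum_{t=1}^TB_\phi(y_t\|z_t)=\sum_{t=1}^T\phi(y_t)-T\phi(z_{T+1})+\sum_{t=1}^Tt\,B_\phi(z_{t+1}\|z_t).$$

*Proof.* Since $y_t-z_t=t(z_{t+1}-z_t)$, the gradient terms cancel in

$$B_\phi(y_t\|z_t)-t\,B_\phi(z_{t+1}\|z_t)=\phi(y_t)-t\phi(z_{t+1})+(t-1)\phi(z_t).$$

Summing over $t$ gives the result. ∎

### A.2 Tuning the step-size

**Lemma A.2.** *Fix $\rho\in(0,1)$ and set $I=[\rho,\sqrt{1+\rho^2}]$ and $Q=1+\rho^{-2}$. Let $a_1,\dots,a_T\in[\rho^2,1+\rho^2]$ have partial sums $A_t$.*

*(a) Let $v_1$ be the midpoint of $I$ and $v_{t+1}=\sqrt{A_t/t}\in I$. Then*

$$\sum_{t=1}^T\left(\frac{a_t}{v_t}+v_t\right)\le2\sqrt{TA_T}+\frac{\log(QT)}{2\rho}.$$

*(b) Let $u_t$ be the mean of the density on $I$ proportional to $\exp\big(-\tau\sum_{s<t}(a_s/u+u)\big)$. There is a $\tau_0$, depending only on $\rho$ and $T$, such that for all $\tau\ge\tau_0$,*

$$\sum_{t=1}^T\left(\frac{a_t}{u_t}+u_t\right)\le2\sqrt{TA_T}+\Gamma,\qquad\text{where}\quad\Gamma=\frac{\log(Q(T+1))}{2\rho}.$$

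*Proof.* (a) For $\phi(a)=-2\sqrt a$ we have $B_\phi(a\|v^2)=a/v+v-2\sqrt a=(\sqrt a-v)^2/v$. Lemma A.1 with $y_t=a_t$ and $z_t=v_t^2$ therefore reads

$$\sum_{t=1}^T\left(\frac{a_t}{v_t}+v_t\right)=2\sqrt{TA_T}+\sum_{t=1}^T\frac{t(v_{t+1}-v_t)^2}{v_t}.$$

We have $t|v_{t+1}^2-v_t^2|=|a_t-v_t^2|\le1$ and $v_t\ge\rho$. Also $\frac{|x-y|}{x+y}=\tanh\left|\frac12\log\frac xy\right|\le\left|\frac12\log\frac xy\right|$ for $x,y>0$. Hence

$$\frac{t(v_{t+1}-v_t)^2}{v_t}\le\frac1\rho\cdot\frac{|v_{t+1}-v_t|}{v_{t+1}+v_t}\le\frac{|\log v_{t+1}^2-\log v_t^2|}{4\rho}.$$

For $t=1$ the last numerator is at most $\log Q$. Since $\log v_{t+1}^2=\log A_t-\log t$ is a difference of increasing sequences, the other numerators sum to at most $\log(A_T/A_1)+\log T\le\log Q+2\log T$. This proves (a).

(b) We have $u_1=v_1$. For $t\ge2$,

$$\sum_{s<t}\left(\frac{a_s}u+u\right)=(t-1)\left(2v_t+\frac{(u-v_t)^2}u\right),$$

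so the density is proportional to $e^{-n(u-v_t)^2/u}$ with $n=\tau(t-1)$. This weight is at most $e^{-n(u-v_t)^2/2}$ on $I$, and at least $1/e$ within distance $\sqrt{\rho/n}$ of $v_t$. If $\tau\ge25$, then $I$ extends that far on at least one side of $v_t$, because $|I|>2/5$. Therefore

$$|u_t-v_t|\le\frac{\int_{\mathbb R}|w|e^{-nw^2/2}\,dw}{e^{-1}\sqrt{\rho/n}}\le\frac{2e}{\sqrt{\rho\tau}}.$$

Each map $u\mapsto a_t/u+u$ is $\rho^{-2}$-Lipschitz on $I$. Replacing $v_t$ by $u_t$ in (a) thus costs at most $2eT\rho^{-5/2}\tau^{-1/2}$, which is below $\frac1{2\rho}\log\frac{T+1}T$ for all large $\tau$. ∎

### A.3 Main structural result

**Theorem A.1.** *Let $\rho\in(0,1)$, take $\tau\ge\tau_0$ and $\Gamma$ as in Lemma A.2, and put $C=M\big(\frac1\rho+\sqrt{1+\rho^2}\big)+Fm$. Run Algorithm 1 with*

$$[\underline\eta(\theta),\overline\eta(\theta)]=\frac{D_\theta}{\sqrt{g(\theta)m}}\,I,\qquad\alpha(\theta)=\frac\tau{M_\theta},\qquad\lambda=\frac1C\sqrt{\frac{8\log k}T},$$

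*and define*

$$W=\inf_{\theta\in\Theta,\,\eta>0}\left[\Phi(\theta,\eta)+\frac{L_\eta R_\Theta}k+\min\left\{\frac{\rho^2D^2}\eta,2\rho M\right\}+\frac{2SK^2(1+\log T)}{\eta T}\right]+\frac{M\Gamma}T+C\sqrt{\frac{\log k}{2T}}.$$

*Then $\frac1T\sum_t\langle p_t,\ell_t\rangle\le W$ on every run. On a non-anticipating sequence, $\frac1T\sum_t\ell_t(\theta_t)$ has expectation at most $\mathbb EW$, and with probability at least $1-\delta$ it is at most $W+1_{k>1}C\sqrt{\frac1{2T}\log\frac1\delta}$.*

*Proof.* First fix $\theta\in\Theta_k$. Write $y_t=c_\theta(\hat x_t)$, $z_t=c_\theta(x_t)$, and $b_t=B_\theta(y_t\|z_t)\in[0,D_\theta^2]$.

**Initialization.** As $c_\theta$ is affine, $z_{t+1}$ is the mean of $y_1,\dots,y_t$. In particular $\|z_{t+1}-z_t\|_2\le2K/t$, so Taylor's theorem gives $B_\theta(z_{t+1}\|z_t)\le2SK^2/t^2$. Lemma A.1 with $\phi=\psi_\theta$ yields

$$\bar b:=\frac1T\sum_{t=1}^Tb_t\le\hat V_\theta^2+\frac{2SK^2(1+\log T)}T.\tag{5}$$

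**Step-size.** Put $G=\sqrt{g(\theta)m}$ and $a_t=b_t/D_\theta^2+\rho^2$. Under the substitution $\eta=uD_\theta/G$,

$$U_t^{(\rho)}(z_t,\eta,\theta)=M_\theta\left(\frac{a_t}u+u\right)+f(\theta)m.$$

Hence $\eta_t(\theta)=u_tD_\theta/G$, with $u_t\in I$ as in Lemma A.2(b). In particular $0\le\ell_t(\theta)\le M_\theta(1/u_t+u_t)+Fm\le C$. Since $U_t\le U_t^{(\rho)}$, that lemma gives, for every $\eta>0$,

$$\begin{aligned}\frac1T\sum_{t=1}^T\ell_t(\theta)&\le2G\sqrt{\bar b+\rho^2D_\theta^2}+f(\theta)m+\frac{M\Gamma}T\\&\le\frac{\bar b}\eta+\eta G^2+\min\left\{\frac{\rho^2D^2}\eta,2\rho M\right\}+f(\theta)m+\frac{M\Gamma}T.\end{aligned}\tag{6}$$

The second line uses $2G\sqrt x\le x/\eta+\eta G^2$, applied either directly or after $\sqrt{\bar b+\rho^2D_\theta^2}\le\sqrt{\bar b}+\rho D_\theta$.

**Regularizer.** Let $\bar\ell_t=\langle p_t,\ell_t\rangle$. Hoeffding's lemma [8] states that a random variable $X\in[0,C]$ satisfies $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2C^2/8}$ for all real $s$. Thus

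$$\sum_{\theta\in\Theta_k}p_t(\theta)e^{s(\ell_t(\theta)-\bar\ell_t)}\le e^{s^2C^2/8}.\tag{7}$$

At $s=-\lambda$, the product of the left sides over $t$ telescopes to $\frac1k\sum_\theta\exp\big(\lambda\sum_t(\bar\ell_t-\ell_t(\theta))\big)$. For $k>1$ it follows that

$$\sum_{t=1}^T\bar\ell_t-\min_{\theta\in\Theta_k}\sum_{t=1}^T\ell_t(\theta)\le\frac{\log k}\lambda+\frac{\lambda C^2T}8.\tag{8}$$

For our $\lambda$ the right side equals $C\sqrt{T\log(k)/2}$, and for $k=1$ the left side is zero. Rounding $\theta\in\Theta$ to the grid changes $\Phi(\theta,\eta)$ by at most $L_\eta R_\Theta/k$. So (5), (6), and (8) give $\frac1T\sum_t\bar\ell_t\le W$.

Now let the sequence be non-anticipating. Given the first $t-1$ tasks and $\hat x_t$, the function $\ell_t$ is fixed and $\theta_t$ has law $p_t$. Hence $Z=\sum_t(\ell_t(\theta_t)-\bar\ell_t)$ has mean zero, and successive conditioning with (7) gives $\mathbb Ee^{sZ}\le e^{s^2C^2T/8}$. For $r>0$, Markov's inequality at $s=4r/(C^2T)$ yields $\Pr(Z>r)\le e^{-2r^2/(C^2T)}$. Since $Z=0$ when $k=1$, both remaining claims follow. ∎

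Theorem 2.1 follows because $C\le3M/\rho+Fm$ and $\mathbb E\inf\le\inf\mathbb E$. Using part (a) of Lemma A.2 in place of part (b) proves the same bounds for the update (4).

## B Comparison with the original statement

### B.1 The original parameter values

Since $\log(1+x^2)\le x$ for $x\ge0$, we have $\Gamma\le\frac{1+\log(T+1)}{2\rho^2}$. Every term of Theorem A.1, including the deviation term, is therefore at most its counterpart in [10, Thm. A.1], except that we have $2\rho M$ in place of $\rho M$.

That statement uses the same intervals as ours, with $\tau=2\rho^2$ and $\lambda=\frac1C\sqrt{\frac{\log k}{2T}}$. For completeness we cover these values too, by a one-dimensional form of the argument in [4, 7].

**Lemma B.1.** *For $\tau=2\rho^2$, the inequality of Lemma A.2(b) holds with $\Gamma$ replaced by $\frac{\log(T+1)}{2\rho^2}$.*

*Proof.* Let $h_t(u)=e^{-\tau(a_t/u+u)}$. The condition $h_t''(u)\le0$ is equivalent to $\rho^2(u^2-a_t)^2\le a_tu$. This holds on $I$, where $|u^2-a_t|\le1$:

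- if $u^2\ge a_t$, then $(u^2-a_t)^2\le\sqrt{u^2-a_t}\le u$ and $\rho^2\le a_t$;
- otherwise $(u^2-a_t)^2\le a_t$ and $\rho^2\le u$.

So $h_t$ is concave, and Jensen's inequality gives $h_t(u_t)\ge\int_I\prod_{s\le t}h_s\big/\int_I\prod_{s<t}h_s$. Let $v=\sqrt{A_T/T}$. For either endpoint $w$ of $I$ and any $r\in[0,1]$, concavity and positivity give $h_t(rv+(1-r)w)\ge rh_t(v)$. Therefore

$$\prod_th_t(u_t)\ge\frac1{|I|}\int_I\prod_th_t\ge\prod_th_t(v)\int_0^1r^T\,dr=\frac{e^{-2\tau\sqrt{TA_T}}}{T+1}.$$

Taking logarithms finishes the proof. ∎

Insert this lemma in (6) and the original $\lambda$ in (8). This proves [10, Thm. A.1] for its own parameters with two constants changed: $\rho M$ becomes $2\rho M$, and $Fm\sqrt{T\log k}$ becomes $2Fm\sqrt{T\log k}$.

Neither constant can be kept as printed for those parameters. In both examples below, $\mathcal K=[-1,1]$, $\psi_\theta(x)=x^2/2$, $c_\theta(x)=x/2$, $m=g=1$, and $\hat x_t\equiv1$, so that $\hat V_\theta=0$.

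**The coefficient of $\rho M$.** Take $k=1$, $f=0$, and $\rho=T^{-1/4}$ with $T$ large. At $\eta=T^{-1/2}$, the printed bound on the total loss is $\rho MT+\mathcal O(\sqrt T\log T)$. Let $w=(\rho T)^{-1/2}$. On $[\rho,\rho+2w]$, the density defining $u_t$ has logarithmic derivative at least $-4\rho T(u-\rho)\ge-8/w$. So $[\rho+w,\rho+2w]$ carries at least $e^{-8}$ times the mass of $[\rho,\rho+w]$, and $u_t\ge\rho+w/(1+e^8)$. The total loss is then at least $M\sum_tu_t\ge\rho MT+\Omega(T^{5/8})$.

**The coefficient of $Fm$.** Take $\Theta=[0,1]$, $\Theta_2=\{\frac14,\frac34\}$, and $f(\theta)=F\theta$. Divide by $F$ and let $F\to\infty$. The printed bound tends to $T/4+\sqrt{T\log2}$. With $\mu=\sqrt{\log(2)/(2T)}$, the expected total loss tends to

$$\frac T4+\frac12\sum_{t=0}^{T-1}\frac1{1+e^{\mu t/2}}=\frac T4+(\sqrt2+o_T(1))\sqrt{T\log2}.$$

Neither change affects the $\tilde{\mathcal O}$ bound of [10, Thm. 2.1].

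### B.2 Dependence on the sampled regularizer

**Proposition B.1.** *If $\hat x_t$ may depend on $\theta_t$, then the bound of [10, Thm. 2.1] can fail for every choice of $\underline\eta,\overline\eta,\alpha,\lambda$.*

*Proof.* Let $\mathcal K\subset\mathbb R^2$ be the disc of radius 2 about the origin, and take $c_\theta(x)=x/2$, $m=g=1$, and $f=0$. For $\theta\in[0,\frac\pi2]$, put $e_\theta=(\cos\theta,\sin\theta)$ and $\psi_\theta(x)=\frac12\|x\|_2^2+\frac12\langle e_\theta,x\rangle^2$. Let $\hat x_t=\pm2e_{\theta_t}$ with a fresh uniform sign. This point minimizes the linear loss $\mp e_{\theta_t}$, which is an unbiased estimator of the zero loss.

For any $z$, the average of $B_\theta(\pm e_\theta\|z)$ over the sign is $1+\psi_\theta(z)\ge1$. Every task therefore has expected loss at least $\min_\eta(1/\eta+\eta)=2$.

On the other hand, $\psi_0+\psi_{\pi/2}=\frac32$ on the unit circle, so $\hat V_0^2+\hat V_{\pi/2}^2\le\frac32$ and $\min_\theta\mathbb E\,\Phi(\theta,1)\le\frac74$. With $\eta=1$, $\rho=T^{-1/4}$, and $k=T$, all other terms of the bound vanish as $T\to\infty$. ∎
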